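# Dimension Limits for the Adaptive LASSO with Rotation-Equivariant Initial Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive LASSO (adaLASSO) needs an initial estimator, and ridge regression is a common proposal when the number $n$ of candidate variables exceeds the sample size $T$. We study how large $n$ can be when the initial estimator is rotation equivariant, as ridge, principal components and partial least squares are. Let the regressor covariance have spectrum in $[1,\kappa]$. For fixed non-zero coefficients, Chebyshev polynomials define an integer $k$, and if $k\ge1$ the worst-case limit for the oracle property is $n=T^{1+1/k}$, up to logarithmic factors. Above it, one Gaussian design defeats every equivariant initial estimator and every tuning. Below it, $k+1$ gradient steps give valid weights for geometrically mixing series with fourteen moments, given a weight exponent of order $\log T$ and a model-dependent penalty. If between $T^c$ and $T^{1-c}$ coefficients equal $\pm1$ and the rest are zero, model selection consistency can fail from $n=T\log^5T$ on, for any $\kappa>1$. Ridge weights can fail at any fixed ratio $n/T>1$, in a design depending on that ratio.

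## 1. INTRODUCTION

We study the first stage of the adaLASSO in linear time-series regressions with more candidate variables than observations. The question is which initial estimators can supply the weights that the theory requires.

Zou (2006) builds the weights from least squares. Medeiros and Mendes (2012), hereafter MM, extend model selection consistency and the oracle property to time series with non-Gaussian, conditionally heteroskedastic errors. They let the number $q$ of relevant variables grow polynomially, and $n$ may be any power of $T$ if there are enough moments. Their theorems take the weights as given, subject to a Weighted Irrepresentable Condition. For $n>T$ they suggest ridge regression, and they point out that a biased initial estimator may be enough.

In this paper we find how far that route can go. The only property of ridge regression used in our general lower bounds is that rotating the regressors rotates the estimate. We obtain three results.

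First, for fixed coefficients and a covariance with spectrum in $[1,\kappa]$, we identify the critical exponent $1+1/k$ for the oracle property, whenever the integer $k$ of Corollary 1 is positive. The lower bound holds with independent Gaussian data. The upper bound holds for geometrically mixing series with fourteen moments and suitable tuning.

Second, when $q\to\infty$ and the non-zero coefficients are $\pm1$, model selection consistency itself is lost. If $\log q=o(\log T/\log\log T)$, the worst-case boundary is
$$\log q\,\log(n/T)\sim 2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\log T .$$
If $T^c\le q\le T^{1-c}$, then $n=T\log^5T$ is already too large.

Third, ridge regression does not reach these limits. For any fixed ratio $n/T>1$ it fails in a suitable model with two relevant variables.

Earlier positive results for simple initial estimators restrict the design. Huang et al. (2008) use marginal regression under partial orthogonality, and Zhang et al. (2008) use ridge regression under an identifiability condition. A LASSO first stage, which is not equivariant, allows exponentially many candidates (Zhou et al. 2009). Van de Geer et al. (2011) study the Weighted Irrepresentable Condition and its necessity. Wang and Leng (2016) state that ridge-type estimators separate relevant from irrelevant variables in well-conditioned Gaussian designs. Section 3.1 gives a counterexample to that statement.

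Lower bounds for rotation-invariant methods are known for prediction (Ng 2004, Ghosh et al. 2026), where the required sample size is linear in $n$. Weights only have to rank the variables, and we show that this can be done with $T=o(n)$. The work closest in technique is Verzelen and Gassiat (2018) and Kong and Valiant (2018), on estimating explained variance with unknown covariance. We take from them the idea of matching spectral moments, and from the latter the idea of polynomial approximation. We need a comparison with the exact exponent for each $k$, valid for growing $k$. We prove it by coupling two bidiagonalizations, a reduction familiar from Dumitriu and Edelman (2002), and then turn it into an approximate symmetry of a single model.

Section 2 sets up the problem and states the comparison. Section 3 contains the theorems, and Section 4 concludes. All proofs are in the appendix.

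## 2. DEFINITION, NOTATION AND ASSUMPTIONS

The model is
$$y_t=\theta_0'x_t+u_t,\qquad t=1,\dots,T,\qquad x_t\in\mathbb R^n,$$
or $Y=X\theta_0+U$. It may change with $T$, and limits are taken as $T\to\infty$. Let $S$ be the support of $\theta_0$, $q\ge1$ its size, and $s_i=\operatorname{sgn}\theta_{0i}$. Write $X_j$ for a column of $X$, $X(1)$ for the relevant columns, and $M$ for the projection off their span. With $|\cdot|$ the Euclidean norm, put
$$\Omega=E x_tx_t',\qquad \theta_{\min}=\min_{i\in S}|\theta_{0i}|,\qquad R=|\theta_0|/\theta_{\min}\ge\sqrt q .$$

Given an initial estimator $b=b(X,Y)$ and $\lambda,\tau>0$, the adaLASSO $\hat\theta$ is any minimizer of
$$|Y-X\theta|^2+\lambda\sum_j|b_j|^{-\tau}|\theta_j|.$$
A variable with $b_j=0$ is excluded.

**Definition (Oracle Property).** The estimator is *sign consistent* if $P(\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta_0)\to1$. It has the *oracle property* if also $\sqrt T|\hat\theta(1)-\hat\theta_{ols}(1)|=o_p(1)$, where $\hat\theta_{ols}(1)$ is least squares on $X(1)$.

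This is the property in MM's Theorem 2, taken uniformly over unit contrasts. For bounded $q$ the uniformity is automatic.

**Definition (Equivariance).** A measurable $b$ is *equivariant* if $b(XO,Y)=O'b(X,Y)$ for every orthogonal $n\times n$ matrix $O$.

Examples are $X'Y/T$, ridge regression, minimum-norm least squares, principal components, partial least squares and gradient descent from zero. They may be tuned by any criterion based on residuals or on $XX'$. Dividing each column by its sample standard deviation breaks exact equivariance and is not covered.

Fix $\kappa>1$ and define
$$a=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \Lambda_k=\cosh(ka).$$
Thus $\Lambda_k$ is the Chebyshev polynomial of degree $k$ evaluated at $(\kappa+1)/(\kappa-1)$. The lower bounds use the first assumption below, and the upper bound uses the second.

**Assumption (GAUSS).** The $x_t$ are iid $N(0,\Omega)$, with the spectrum of $\Omega$ in $[1,\kappa]$. The $u_t$ are iid $N(0,1)$ and independent of $X$.

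**Assumption (MIX).** For a constant $C_0$:

1. $\{(x_t,u_t)\}$ is strictly stationary with mean zero, and $E[u_t|x_t]=0$.
2. The spectrum of $\Omega$ lies in $[1,\kappa]$.
3. $E|\alpha'x_t|^{14}+E|u_t|^{14}\le C_0$ for all unit vectors $\alpha$.
4. The $\beta$-mixing coefficients satisfy $\beta(h)\le T^{C_0}e^{-h/C_0}$.

GAUSS implies MIX, and it implies MM's Assumption DGP for every moment order. MIX permits lagged dependent variables and non-Gaussian, conditionally heteroskedastic errors.

The first proposition says when $k$ matching spectral moments make two designs indistinguishable up to rotation.

**Proposition 1.** Let $1\le k\le\log T$ and $\varepsilon=T/N$. Let $\Omega_\pm$ be $N\times N$ covariance matrices with spectra in $[1,\kappa]$ and $\operatorname{rank}(\Omega_\pm-I)\le k$. Let the vectors $p_\pm$ satisfy $1/(\kappa+1)\le|p_\pm|^2\le1$ and
$$p_+'\Omega_+^jp_+=p_-'\Omega_-^jp_-,\qquad j=1,\dots,k.$$
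If $X_\pm$ has $T$ iid $N(0,\Omega_\pm)$ rows, the total variation distance between the laws of $(X_\pm p_\pm,X_\pm X_\pm')$ is at most
$$C\left\{\sqrt T\,(C\varepsilon)^{k/2}+k\sqrt{\varepsilon\log T}+k/T\right\},\tag{1}$$
where $C$ depends only on $\kappa$.

Placing both designs inside one model and exchanging them gives the following symmetry. Here $P_F$ denotes the projection onto $F$.

**Proposition 2.** Let $k=k_T\ge1$, $n\ge T^{1+1/k}\log^4T$ and $h=\theta_0/|\theta_0|$. Let $v$ be a unit vector with $0\le v'h\le1/\Lambda_k$. Let $F$ be a subspace orthogonal to $h$ and $v$, of dimension at most $n/2$. There is a model satisfying GAUSS in which:

1. $\Omega$ is the identity on $F$, $v'\Omega h=0$, and $\operatorname{rank}(\Omega-I)\le\log T$;
2. replacing $Xv$ by $-Xv$ changes the law of $(Xv,Xh,XP_F,XX',U)$ by $o(1)$ in total variation.

## 3. MAIN RESULTS

In the first two theorems the design is chosen before the estimator. The initial estimator and the tuning may therefore use full knowledge of the model, and $(\lambda,\tau)$ may depend on the data in any way.

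**Theorem 1.** Let $k=k_T\ge1$ and $n\ge T^{1+1/k}\log^4T$. Let $\theta_0$ be any coefficient vector with $q\le T/2$.

(a) If $\sqrt2R\ge\Lambda_k$, there is a model satisfying GAUSS in which no adaLASSO with an equivariant initial estimator has the oracle property.

(b) If $k$ is fixed, then for any $R$ there is a model satisfying GAUSS in which no such adaLASSO with $\tau=O_p(1)$ has the oracle property.

With many relevant variables, the true model can be missing from the whole solution path.

**Theorem 2.** Let $k=k_T\ge1$ and $n\ge T^{1+1/k}\log^4T$. Suppose the non-zero coefficients have equal absolute values, $\Lambda_k^2=o(q)$, and $\Lambda_k^2\,q\log q=o(T)$. There is a model satisfying GAUSS, with all regressor variances $1+o(1)$, in which every equivariant $b$ satisfies
$$P\big(\text{some }(\lambda,\tau)\text{ gives }\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta_0\big)\le\tfrac34+o(1).$$

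For the converse, set $N=\lfloor T/(2k+2)\rfloor$ and take the separated blocks $B_m=\{(2m-2)N+1,\dots,(2m-1)N\}$, $m=1,\dots,k+1$. Starting from $b^{(0)}=0$, compute
$$b^{(m)}=b^{(m-1)}+\frac1{r_mN}\sum_{t\in B_m}x_t\big(y_t-x_t'b^{(m-1)}\big),\qquad r_m=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{(2m-1)\pi}{2k+2}.\tag{2}$$
These are the classical Chebyshev step sizes (Young 1953). The estimator $b=b^{(k+1)}$ is equivariant. Each step after the first can inflate the noise by about $\sqrt{n/T}$, which explains the exponent.

**Theorem 3.** Assume MIX and $\theta_{\min}\ge\theta_*/q$ for a constant $\theta_*>0$. Let $k=k_T\ge1$, fix $g\in(0,1)$, and suppose
$$\sqrt2R\le(1-g)\Lambda_{k+1},\qquad T\le n\le T^{1+1/k}/\log^7T.$$
Take $b=b^{(k+1)}$ and $\tau=9g^{-1}\log T$. There is a deterministic $\lambda$, depending on the model, for which the adaLASSO has the oracle property.

Call a property *attainable* if some equivariant initial estimator delivers it, with suitable tuning, in every model satisfying MIX with the given coefficients. Call it *unattainable* if in some model satisfying GAUSS none does.

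**Corollary 1.** Let $n\ge T$.

(a) Let the non-zero coefficients be fixed, with $\Lambda_k\le\sqrt2R<\Lambda_{k+1}$ for some $k\ge1$. The oracle property is attainable if $n\le T^{1+1/k}/\log^7T$ and unattainable if $n\ge T^{1+1/k}\log^4T$.

(b) Let the non-zero coefficients be $\pm1$, with $q\to\infty$ and $\log q=o(\log T/\log\log T)$. Put $J=\log q\,\log(n/T)/\log T$. The oracle property is attainable if $\limsup J<2a$. Sign consistency is unattainable if $\liminf J>2a$.

(c) Let the non-zero coefficients be $\pm1$, with $T^c\le q\le T^{1-c}$ for a fixed $c>0$. Sign consistency is unattainable if $n\ge T\log^5T$.

For instance, take $\kappa=9$ and equal coefficients. The critical exponent is $2$ for $q\le2$, $3/2$ for $3\le q\le8$, and $4/3$ for $9\le q\le32$. By Theorem 1(b), no exponent above one can be reached with bounded $\tau$.

### 3.1. Ridge weights

Let $b(\mu)=X'(XX'+\mu I)^{-1}Y$ for $\mu\ge0$. Consider $y_t=x_{1t}+x_{2t}+u_t$, with iid Gaussian regressors of unit variance and independent $N(0,1)$ errors. The third regressor has correlation $\gamma$ with each of the first two. All other correlations are zero.

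**Theorem 4.** For each $c>1$ there is a fixed $\gamma\in(1/2,1/\sqrt2)$ such that the following holds when $n\ge cT$. With probability tending to one, $|b_3(\mu)|>\max(|b_1(\mu)|,|b_2(\mu)|)$ for all $\mu\ge0$. The probability that some $(\mu,\lambda,\tau)$ gives the correct signs is at most $1/2+o(1)$.

This model meets Assumptions A1–A3 of Wang and Leng (2016). The separation statements in their Theorems 2 and 3, as numbered in the arXiv version, therefore need further conditions.

## 4. CONCLUSION

The large values of $n$ allowed by MM depend on their assumption about the weights. Under an eigenvalue bound alone, equivariant initial estimators can supply suitable weights only up to the limits in Corollary 1. Going further requires either a first stage that uses the coordinates, such as the LASSO, or more structure in the design.

Our lower bounds are worst-case statements about $\Omega$. We have not determined the logarithmic factors or studied a data-driven choice of $\lambda$ in Theorem 3.

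## APPENDIX A. PROOFS

Write $\ell=\log T$. Constants $C$ may change from line to line and never depend on $T$, $n$, $N$ or $k$. We use two standard facts.

- The singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie within $\sqrt m\pm(\sqrt{m'}+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001).
- Any $m$ blocks of a process, separated by gaps of at least $h$, can be coupled to independent blocks with the same marginal laws, with failure probability at most $m\beta(h)$ (Berbee 1979).

The first lemma is the usual second-moment argument for spiked covariance matrices; compare Onatski et al. (2013).

**Lemma 1.** Let $E$ be $T\times N$ with iid $N(0,\Sigma)$ rows. Suppose the spectrum of $\Sigma$ lies in $[1,\kappa]$, $\operatorname{rank}(\Sigma-I)\le k\le N/2$, and $N\ge16\kappa^2T$. The law of $EE'$ is within $Ck(\sqrt{T/N}+1/T)$, in total variation, of its law when $\Sigma=I$.

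*Proof.* Diagonalize $\Sigma$ and replace its non-unit eigenvalues $1+c$ by $1$, one at a time. Put $m=N-k+1$. For one replacement it suffices to compare $G$ with $G+\eta\omega'$. Here $G$ is $T\times m$ standard Gaussian, $\eta\sim N(0,cI_T)$, and $\omega$ is a uniform unit vector, all independent.

Conditioning on $|\eta|^2\le2\kappa T$ costs $O(1/T)$. After that, with tildes denoting independent copies, the chi-square divergence satisfies
$$1+\chi^2=Ee^{(\eta'\tilde\eta)(\omega'\tilde\omega)}\le Ee^{(\eta'\tilde\eta)^2/(2m)}\le(1-4\kappa^2T/m)^{-1/2}.$$
Both inequalities use that the even moments of a coordinate of a uniform unit vector in $\mathbb R^d$ are at most those of $N(0,1/d)$. Hence $\chi^2\le CT/N$. ∎

**Proof of Proposition 1.** We may assume that $\varepsilon$ is below a small constant and $T$ is large, since otherwise (1) is trivial. We remove $k$ rows, one at a time, coupling the two experiments as we go.

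At stage $i$ each experiment has $T-i$ rows and is described by a pair $(\Omega,p)$ in dimension $N-i$. The matrix will have spectrum in $[1,\kappa]$ and $\operatorname{rank}(\Omega-I)\le k$, and the vector will satisfy $1/(\kappa+1)\le|p|^2\le2$. Put
$$m_j=p'\Omega^jp,\qquad D(L)=\sum_{j=1}^L(4\kappa)^{-j}|m_j^+-m_j^-|,\qquad \sigma=\max_\pm|(\Omega_\pm-I)p_\pm|.$$
At stage 0 we have $\sigma\le\kappa$, $D(L)\le1$ for all $L$, and $D(L)=0$ for $L\le k$.

*Step 1: removing a row.* Drop the signs. The vector $z=Xp$ is $N(0,m_1I)$, and $X=z\gamma'+E$, where $E$ is independent of $z$ with iid $N(0,\tilde\Omega)$ rows and
$$\gamma=\Omega p/m_1,\qquad \tilde\Omega=\Omega-m_1\gamma\gamma'.$$
We have $\tilde\Omega p=0$. For $\alpha\perp p$,
$$\alpha'\tilde\Omega\alpha=\min_c(\alpha-cp)'\Omega(\alpha-cp)\in[|\alpha|^2,\kappa|\alpha|^2],$$
and $\Omega\alpha=\alpha$ implies $\tilde\Omega\alpha=\alpha$. So the restriction of $\tilde\Omega$ to $p^\perp$ meets the spectrum and rank conditions. Also $\gamma=p/m_0+\gamma_\perp$, with $\gamma_\perp\perp p$ and $|\gamma_\perp|\le C\sigma$.

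Rotate the rows by a matrix that depends only on $z$ and sends $z$ to $|z|e_1$. The first row becomes $|z|\gamma+\xi$, with $\xi\sim N(0,\tilde\Omega)$. The other rows form an independent matrix $\tilde X$ with iid $N(0,\tilde\Omega)$ rows in $p^\perp$. Set
$$\Gamma=\big||z|\gamma+\xi\big|^2,\qquad \tilde p=(|z|\gamma_\perp+\xi)/\sqrt N.$$
The rotated $XX'$ has blocks $\Gamma$, $\sqrt N\tilde X\tilde p$ and $\tilde X\tilde X'$. Thus $(Xp,XX')$ is a function of $(z,\Gamma,\tilde X\tilde p,\tilde X\tilde X')$, and this function is the same in both experiments. The next pair is $(\tilde\Omega,\tilde p)$, on $p^\perp$.

Choose a $(k+1)$-dimensional subspace $V\subset p^\perp$ containing $\gamma_\perp$ and the range of $\tilde\Omega-I$ on $p^\perp$. Let $\xi_V$ be the component of $\xi$ in $V$, and let $\chi=|\xi-\xi_V|^2$. Then $\chi$ is chi-square with $N-i-k-2$ degrees of freedom and is independent of $(z,\xi_V)$. With $A_j=\gamma'\tilde\Omega^j\gamma$,
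$$\Gamma=|z|^2A_0+\chi+\eta_0,\qquad N\tilde m_j=|z|^2A_j+\chi+\eta_j\quad(j\ge1),\tag{3}$$
where $\eta_j=2|z|\gamma_\perp'\tilde\Omega^j\xi_V+\xi_V'\tilde\Omega^j\xi_V$.

Outside an event of probability $C/T$, we have $|z|^2\le CT$, $|\xi_V|^2\le C\ell$ and $|\chi/N-1|\le1/4$. In that case
$$\tfrac12\le|\tilde p|^2\le2,\qquad |\eta_j|\le C\kappa^j\sqrt{T\ell},\qquad \tilde\sigma\le C\sqrt\varepsilon\,\sigma+C\sqrt{\ell/N}.\tag{4}$$

*Step 2: the new moments.* The Sherman–Morrison formula gives the power series identity
$$\sum_{j\ge0}A_j\zeta^j=\frac{H}{m_1(1+\zeta H)},\qquad H=\sum_{j\ge0}\frac{m_{j+2}}{m_1}\zeta^j.$$
The seminorm $\|\sum c_j\zeta^j\|=\sum_{j\le L}(4\kappa)^{-j}|c_j|$ is submultiplicative. Since $m_{j+1}\le\kappa m_j$, we have $\|\zeta H\|\le1/3$ and $\|H\|\le4\kappa/3$. Also $\|H^+-H^-\|\le CD(L+2)$. Therefore, with $C$ independent of $L$,
$$\sum_{j=0}^L(4\kappa)^{-j}|A_j^+-A_j^-|\le CD(L+2).\tag{5}$$

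*Step 3: coupling.* By Pinsker's inequality we can make $z^+=z^-$ except with probability $C\sqrt TD(1)$. Draw $\xi_V^\pm$ independently. Given these draws, couple $\chi^\pm$, each with its correct law, so as to maximize the probability that $\Gamma^+=\Gamma^-$.

By (3)–(5), this requires a shift of at most $C(TD(2)+\sqrt{T\ell})$. The density of $\chi$ is unimodal and bounded by $C/\sqrt N$. Counting the exceptional event of Step 1 as a failure, the stage fails with probability at most
$$C\sqrt T\{D(1)+\sqrt\varepsilon D(2)\}+C\sqrt{\varepsilon\ell}+C/T.\tag{6}$$
On success, $|\chi^+-\chi^-|$ equals the required shift, so (3)–(5) give
$$\tilde D(L)\le C\varepsilon D(L+2)+C\sqrt{T\ell}/N.$$
After $i$ successful stages,
$$D_i(L)\le(C\varepsilon)^i\,1\{L+2i>k\}+C\sqrt{T\ell}/N,\qquad \sigma_i\le\kappa(C\varepsilon)^{i/2}+C\sqrt{\ell/N}.\tag{7}$$
The first term of $D_i(1)$ appears only for $i\ge k/2$, and that of $D_i(2)$ only for $i\ge(k-1)/2$. Hence the sum of (6) over $i<k$ is bounded by (1).

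*Step 4: the last stage.* At stage $k$, couple $z^+=z^-$ as before. Since $\tilde\Omega\succeq I$ on $p^\perp$, deleting the mean $|z|\gamma_\perp$ from the first row costs at most $C\sqrt T\sigma_k$ in total variation. The rotated $XX'$ then has the law of $|z|^2e_1e_1'/m_0+EE'$. By Lemma 1, we can replace $EE'$ by a standard Wishart matrix at cost $Ck(\sqrt\varepsilon+1/T)$.

The two experiments now differ only by a shift of the corner entry. As $|m_0-m_1|\le C\sigma_k$, this shift is at most $C|z|^2(D_k(1)+\sigma_k)$. Given its other entries, the corner of the Wishart matrix is a constant plus a chi-square with $N-T$ degrees of freedom. The total cost of this stage is therefore at most
$$C\sqrt T(D_k(1)+\sigma_k)+Ck(\sqrt\varepsilon+1/T).$$
By (7), this is again bounded by (1). If all couplings succeed, the original observations coincide. ∎

**Proof of Proposition 2.** If $k>\ell$, replace $k$ by $\lfloor\ell\rfloor$. Put $N=\lfloor n/4\rfloor$ and $\rho=v'h$. In either case $\rho\le1/\Lambda_k$ and $T/N\le CT^{-1/k}\ell^{-4}$, so (1) tends to zero.

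Let $P$ be the Chebyshev polynomial of degree $k$ moved to $[1,\kappa]$, with $P(0)=\Lambda_k$. Let $1=\nu_0<\dots<\nu_k=\kappa$ be the points where $P(\nu_i)=(-1)^i$. Let $c_i$ be the Lagrange interpolation weights at zero for these nodes. The sign of $c_i$ is $(-1)^i$. Interpolating $1$, $x^j$ and $P$ gives
$$\sum c_i=1,\qquad \sum c_i\nu_i^j=0\quad(1\le j\le k),\qquad \sum|c_i|=\Lambda_k.$$
Consequently the positive measures
$$\mu_\pm=\rho\sum_i\max(\pm c_i,0)\,\delta_{\nu_i}+\tfrac12(1-\rho\Lambda_k)\,\delta_1$$
have masses $(1\pm\rho)/2$ and equal moments of orders $1,\dots,k$.

The vectors $p_\pm=(h\pm v)/2$ are orthogonal, and $|p_\pm|^2=(1\pm\rho)/2\ge1/(\kappa+1)$. Choose mutually orthogonal $N$-dimensional subspaces $H_\pm\subset F^\perp$ containing $p_\pm$. Split $p_\pm$ into orthogonal vectors in $H_\pm$ with squared lengths $\mu_\pm(\{\nu_i\})$. Let $\Omega$ multiply these vectors by $\nu_i$ and be the identity on their orthogonal complement. Part 1 follows, since $v'\Omega h=p_+'\Omega p_+-p_-'\Omega p_-=0$.

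The two pairs $(Xp_\pm,XP_{H_\pm}X')$, the rest of $X$, and $U$ are mutually independent. By Proposition 1, exchanging the two pairs changes the joint law by $o(1)$. The exchange reverses $Xv=Xp_+-Xp_-$ and preserves $Xh$, $XP_F$, $XX'$ and $U$. ∎

**Lemma 2.** In the model of Proposition 2, let $b$ be equivariant. Then $h'b$ and $P_Fb$ are functions of $(Xh,XP_F,XX',U)$. Let an event $\mathcal E$ and a real variable $B$ be functions of $(Xv,Xh,XP_F,XX',U)$ that are unchanged when $Xv$ is reversed. Then
$$P(\mathcal E\cap\{B\,v'b\le0\})\ge P(\mathcal E)/2-o(1).$$

*Proof.* Almost surely $K=XX'$ is invertible. Write $X=X_KO$, with $X_K=[K^{1/2},0]$ and $O$ orthogonal. Right multiplication by $\operatorname{diag}(I_T,-I_{n-T})$ fixes $X_K$, so the last $n-T$ coordinates of $b(X_K,Y)$ vanish. This gives the familiar representation $b(X,Y)=X'\alpha(K,Y)$ for a measurable $\alpha$.

Since $Y=|\theta_0|Xh+U$, the first claim follows, and reversing $Xv$ reverses $v'b=(Xv)'\alpha$. The events $\mathcal E\cap\{Bv'b\le0\}$ and $\mathcal E\cap\{Bv'b\ge0\}$ cover $\mathcal E$, and their probabilities differ by $o(1)$. ∎

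From now on write $\pi_j=\lambda|b_j|^{-\tau}/2$ and $\hat U=Y-X\hat\theta$. If $\hat\theta$ has the correct signs, the optimality conditions give
$$s_iX_i'\hat U=\pi_i\quad(i\in S),\qquad |X_j'\hat U|\le\pi_j\quad(j\notin S),\qquad M\hat U=MU.\tag{8}$$

**Proof of Theorem 1.** Take $\delta=1$ in (a) and $\delta=1/\Lambda_k$ in (b). Choose $i\in S$ with $|\theta_{0i}|=\theta_{\min}$, choose $j\notin S$, and put
$$v=\frac{\delta s_ie_i-e_j}{\sqrt{1+\delta^2}},\qquad v_*=\frac{\delta s_ie_i+e_j}{\sqrt{1+\delta^2}}.$$
Then $\rho=v'h=v_*'h=\delta/(R\sqrt{1+\delta^2})\le1/\Lambda_k$. Write $v_*=c_1h+c_2v+f$, with $f$ orthogonal to $h$ and $v$. Since $v_*'v\le0$,
$$c_2=(v_*'v-\rho^2)/(1-\rho^2)\le0.$$
Apply Proposition 2 with $F=\operatorname{span}(f)$, and let $B=(c_1h+f)'b$. We have
$$\frac{\delta^2b_i^2-b_j^2}{1+\delta^2}=(v'b)(v_*'b)\le B\,v'b.$$
By Lemma 2, $|b_j|\ge\delta|b_i|$ with probability at least $1/2-o(1)$. On this event $\pi_j\le\delta^{-\tau}\pi_i$, and $\delta^{-\tau}=O_p(1)$ in both parts.

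Suppose the oracle property holds, and let $\Delta=\hat\theta_{ols}(1)-\hat\theta(1)$. When the signs are correct, $\hat U=MU+X(1)\Delta$, so $\pi_i=|X_i'X(1)\Delta|$. On the intersection of the two events, (8) gives
$$|X_j'MU|\le\delta^{-\tau}|X_i'X(1)\Delta|+|X_j'X(1)\Delta|=O_p(T)|\Delta|=o_p(\sqrt T).$$
But given $(X(1),U)$, the variable $X_j'MU$ is normal with variance at least $|MU|^2$, which is chi-square with $T-q\ge T/2$ degrees of freedom. It cannot be $o_p(\sqrt T)$ on events of probability $1/2-o(1)$. ∎

**Lemma 3.** Let $j\notin S$, $X_j=\gamma\sum_{i\in S}s_iX_i+\xi$ and $\gamma_0>0$. Suppose
$$\xi'MU>0,\qquad \|(X(1)'X(1))^{-1}X(1)'\xi\|_\infty\le\gamma-\gamma_0,$$
and $|b_j|\ge|b_i|$ for at least $1/\gamma_0$ indices $i\in S$. Then no $(\lambda,\tau)$ gives the correct signs.

*Proof.* Otherwise the $\pi_i$, $i\in S$, are finite, and (8) yields
$$\pi_j\ge X_j'\hat U=\gamma\sum_{i\in S}\pi_i+\xi'MU+\xi'X(1)(X(1)'X(1))^{-1}X(1)'\hat U>\gamma_0\sum_{i\in S}\pi_i\ge\pi_j.\qquad∎$$

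**Proof of Theorem 2.** The assumptions imply $q\to\infty$ and $q=o(T)$. Let $\rho=1/\Lambda_k$, which is bounded away from one. Choose $\phi\to0$ so slowly that
$$\phi\rho\sqrt q\to\infty,\qquad \phi^2\rho^2T/(q\log q)\to\infty.$$
Put $\bar\phi=\sqrt{1-\phi^2}$ and $\psi=\phi/\sqrt{1-\rho^2}$. Fix $j\notin S$, and choose orthonormal vectors $d,f$ that vanish on $S$ and satisfy $e_j=\phi d+\bar\phi f$. Apply Proposition 2 with
$$v=\rho h-\sqrt{1-\rho^2}\,d,\qquad F=\operatorname{span}(f)+(\mathbb R^S\cap h^\perp).$$
Then $e_j=\psi\rho h+\bar\phi f-\psi v$. Set $\gamma=\psi\rho/\sqrt q$, $c=\gamma q$ and $\bar b=h'b/\sqrt q$. We obtain
$$X_j=\gamma\sum_{i\in S}s_iX_i+\xi,\qquad \xi=\bar\phi Xf-\psi Xv,$$
$$b_j=B-\psi v'b,\qquad B=c\bar b+\bar\phi f'b.$$
Here $c\to\infty$ and $\gamma^2T/\log q\to\infty$. By part 1 of Proposition 2, $Xf$, $Xv$, $X(1)$ and $U$ are independent. Consider three events.

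First, let $\mathcal E_1=\{\bar\phi(Xf)'MU>\psi|(Xv)'MU|\}$. Since $\psi\to0$, its probability tends to $1/2$. It implies $\xi'MU>0$.

Second, let $\mathcal E_2$ be the event that $|B|\ge|b_i|$ for at least $2/\gamma$ indices $i\in S$. We show that $P(\mathcal E_2)\to1$. Orthogonal maps of $F$ preserve $\Omega$ and $\theta_0$, and hence the law of $b$. So $P_Fb=A\sqrt q\,\omega$, where $A\ge0$ and $\omega$ is uniform on the unit sphere of $F$, independent of $(A,\bar b)$. For $i\in S$,
$$|b_i|\le|\bar b|+A\sqrt q|\omega_i|.$$
Fix $\eta>0$ and represent $\omega$ as a normalized Gaussian vector. The fraction of $i\in S$ with $\sqrt q|\omega_i|\le\eta$ tends in probability to a positive constant, whereas $2/\gamma=o(q)$. Also $Z=\bar\phi\sqrt q\,f'\omega$ converges in law to $N(0,1)$. It therefore suffices to have
$$|c\bar b+AZ|\ge|\bar b|+\eta A.$$
This is immediate if $A=0$. If $A>0$ and $|\bar b|\le\eta A$, failure puts $Z$ in an interval of length $4\eta$ determined by $(A,\bar b)$. In the remaining case, failure forces $|Z|\ge(c-2)\eta$. Thus $\limsup P(\mathcal E_2^c)\le2\eta$, and $\eta$ is arbitrary.

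Third, let $\mathcal E_3=\{\|(X(1)'X(1))^{-1}X(1)'\xi\|_\infty\le\gamma/2\}$. Given $X(1)$, the $q$ coordinates are centered normal, with variances uniformly $O_p(1/T)$. Hence $P(\mathcal E_3)\to1$.

Reversing $Xv$ preserves $\mathcal E_1$, $\mathcal E_2$ and $B$. By Lemma 2, the event $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\cap\{Bv'b\le0\}$ has probability at least $1/4-o(1)$. On it $|b_j|\ge|B|$, and Lemma 3 applies with $\gamma_0=\gamma/2$.

It remains to adjust the variances. Since $\Omega$ is the identity on $F$, we have $\Omega_{ii}\le1+\kappa/q$ for $i\in S$ and $\Omega_{jj}\le1+\kappa\phi^2$. By equivariance, rotating the other coordinates changes none of the quantities in Lemma 3. As $\operatorname{rank}(\Omega-I)\le\ell$, a uniformly random such rotation makes all their variances $1+O(\ell\log n/n)$ with positive probability. Fix one that does. ∎

**Lemma 4.** Assume MIX. For unit vectors $\alpha,\tilde\alpha$, let $\zeta_t$ be either $(\alpha'x_t)u_t$ or $\alpha'(x_tx_t'-\Omega)\tilde\alpha$. If $T/\ell\le N\le T$, then
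$$P\Big(\Big|\sum_{t\le N}\zeta_t\Big|>C\ell\sqrt N\Big)\le CT^{-2.1}.$$

*Proof.* We have $E\zeta_t=0$ and $E|\zeta_t|^7\le C$. Truncation at $T^{0.45}$ changes the sum with probability at most $CT^{-2.15}$, and changes its mean by $o(1)$. Split time into runs of length $L=O(\ell)$ with $\beta(L)\le T^{-4}$. The odd runs can be made independent at cost $T^{-3}$, and so can the even runs. In each family the centered run sums are bounded by $2LT^{0.45}$, and their variances add up to at most $CNL$. Bernstein's inequality gives the claim. ∎

**Proof of Theorem 3.** The assumptions imply
$$n\le T^2,\qquad k\le\frac{\ell}{7\log\ell},\qquad q\le R^2\le C^k=T^{o(1)}.$$
In particular $N\ge T/\ell$ for large $T$. We may treat the blocks as independent, at cost $(k+1)\beta(N)\to0$.

By (2), the error $\delta_m=b^{(m)}-\theta_0$ satisfies
$$\delta_m=(I-\Omega/r_m)\delta_{m-1}+\xi_m/r_m,\qquad \xi_m=\frac1N\sum_{t\in B_m}\{x_tu_t-(x_tx_t'-\Omega)\delta_{m-1}\}.$$
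Hence $b=\theta_0-\Delta+\sum_mA_m\xi_m$, where $\Delta=\prod_m(I-\Omega/r_m)\theta_0$ and the $A_m$ are deterministic matrices of norm at most $\kappa^k$. Since the $r_m$ are the Chebyshev roots, $|\Delta|\le|\theta_0|/\Lambda_{k+1}$.

Condition on the earlier blocks, and apply Lemma 4 to the coordinate vectors and to the rows of $A_m$. Outside an event of probability $CnkT^{-2.1}\to0$, for every $m$,
$$1+|\delta_m|\le C\ell\sqrt{n/N}\,(1+|\delta_{m-1}|),\qquad \|A_m\xi_m\|_\infty\le C\kappa^k\ell N^{-1/2}(1+|\delta_{m-1}|).$$
Also $1+|\delta_0|\le\theta_{\min}(q/\theta_*+R)\le C^k\theta_{\min}$. Therefore
$$\frac{\|b-\theta_0+\Delta\|_\infty}{\theta_{\min}}\le C^k\ell^{k+1}\Big(\frac nN\Big)^{k/2}N^{-1/2}\le(C/\ell^2)^k\ell^{3/2}\to0.$$

For $i\in S$ and $j\notin S$ we have $|\Delta_i|+|\Delta_j|\le\sqrt2|\Delta|\le(1-g)\theta_{\min}$. Define
$$b_*=\max_{j\notin S}|\Delta_j|+\tfrac23g\,\theta_{\min}\le\theta_{\min},\qquad \lambda=2b_*^\tau.$$
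With probability tending to one, $|b_i|\ge b_*$ on $S$ and $|b_j|\le(1-g/3)b_*$ off $S$. Then $\pi_i\le1$ on $S$ and $\pi_j\ge T^3$ off $S$.

Next apply Lemma 4 with $N=T$ to the entries of $X(1)'X(1)$ and $X(1)'U$. With probability tending to one, $X(1)'X(1)\succeq(T/2)I$ and $|\hat\theta_{ols}(1)-\theta_0(1)|\le C\ell\sqrt{q/T}$. Consider the vector that is zero off $S$ and on $S$ equals
$$\hat\theta_{ols}(1)-(X(1)'X(1))^{-1}(s_i\pi_i)_{i\in S}.$$
Its distance from least squares is at most $2\sqrt q/T=o(T^{-1/2})$. Its distance from $\theta_0$ is $o(\theta_{\min})$, so it has the correct signs and satisfies the equalities in (8).

Its residual has norm $O_p(\sqrt T)$, and $\max_j|X_j|^2\le\operatorname{tr}X'X=O_p(T^3)$. Thus $\max_j|X_j'\hat U|=O_p(T^2)$, and the inequalities in (8) are strict with probability tending to one. As $X(1)$ has full rank, this vector is the unique minimizer. ∎

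**Proof of Corollary 1.** Part (a) combines Theorems 1(a) and 3.

For the first half of (b), use Theorem 3 with $g=1/2$ and $k=\lceil a^{-1}\log(6\sqrt q)\rceil$, so that $\Lambda_{k+1}\ge3\sqrt q$. Here $\ell/k\sim2a\ell/\log q$, which dominates $\log\ell$. For the second half, use Theorem 2 with $k=\lfloor(1-\eta)\log q/(2a)\rfloor$ and a small fixed $\eta>0$, so that $\Lambda_k^2\le q^{1-\eta}$.

For (c), use Theorem 2 with $k=\lfloor c\ell/(4a)\rfloor$. Then $\Lambda_k^2\le T^{c/2}$ and $T^{1/k}$ is bounded. ∎

**Proof of Theorem 4.** Let $Z$ consist of the first three columns of $X$, with covariance $\Sigma_\gamma$. Put $W=XX'-ZZ'$, $Q=(W+\mu I)^{-1}$ and $\nu=\operatorname{tr}Q$. The first three ridge coefficients are $(I+Z'QZ)^{-1}Z'QY$.

With probability tending to one, the spectrum of $W$ lies in $[c_1n,c_2n]$, for positive constants depending only on $c$. Then, for all $\mu\ge0$, we have $\nu\le1/c_1$, and the eigenvalues of $Q/\nu$ are at most $C/T$ and sum to one.

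The matrix $W$ is independent of $(Z,Y)$. In its ordered eigenbasis the rows of $(Z,Y)$ are still iid, and the eigenvalues of $Q$ are monotone for every $\mu$. Summation by parts and Kolmogorov's maximal inequality give, uniformly in $\mu$,
$$Z'QZ/\nu=\Sigma_\gamma+O_p(T^{-1/2}),\qquad Z'QY/\nu=(1,1,2\gamma)'+O_p(T^{-1/2}).$$
So the three coefficients, divided by $\nu$, equal $(I+\nu\Sigma_\gamma)^{-1}(1,1,2\gamma)'+o_p(1)$.

At $\gamma=1/\sqrt2$ the leading term is $(1+2\nu)^{-1}(1,1,\sqrt2)'$. By continuity we can fix $\gamma\in(1/2,1/\sqrt2)$ so that its third coordinate exceeds the absolute values of the other two by a fixed margin, for all $\nu\in[0,1/c_1]$. This proves the first claim.

Finally, $X_3=\gamma(X_1+X_2)+\xi$, where $\xi$ is Gaussian and independent of $(X(1),U)$. Hence $P(\xi'MU>0)=1/2$ and $(X(1)'X(1))^{-1}X(1)'\xi=o_p(1)$. Lemma 3 with $\gamma_0=1/2$ gives the second claim. ∎
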